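# EXACT CONVERGENCE RATES OF MODIFIED TIKHONOV REGULARIZATION FOR A DEGENERATE HAMMERSTEIN EQUATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove matching upper and lower bounds for modified Tikhonov regularization of $K(x^n)=y$. Here $K$ is the Green operator of the second derivative, $n\ge3$ is odd, the penalty is taken in $W_0^{1,q}$ with $1<q\le2$, and the data lie in $L^r$ with $1<r<\infty$. If the subgradient of the penalty at the solution belongs to $L^{q/(q-1)}$, the Bregman distance is $O(\delta^{1/(n+1)})$, and this rate is exact for certain $C^\infty$ solutions. For nonzero analytic solutions and analytic initial guesses that violate the source condition we compute the exact exponent, always if $q=2$ and apart from two borderline cases if $q<2$. For worst-case data, the lower bounds also hold for standard Tikhonov regularization with any parameter choice.

**1. Introduction.** We study the integral equation of the first kind

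$$F(x):=K(x^n)=y,\qquad (Kv)(t):=\int_0^1(\min\{s,t\}-st)\,v(s)\,ds,\tag{1.1}$$

where $n\ge3$ is odd. The operator $F$ is injective from $X=W_0^{1,q}[0,1]$, normed by $\|x\|=\|x'\|_q$, into $Y=L^r[0,1]$. Throughout, $1<q\le2$ and $1<r<\infty$, and $q^*,r^*$ are the conjugate exponents. The solution is denoted by $x^\dagger$, and the data satisfy $\|y^\delta-y\|\le\delta$.

Let $x_*\in X$, $x_*\ne x^\dagger$, be an initial guess, let $R(x)=\frac1q\|x-x_*\|^q$, and let $p\ge1$. Standard Tikhonov regularization minimizes

$$\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x),\qquad\alpha>0.\tag{1.2}$$

The modified method of Neubauer [13] takes any element $x_\beta^{\delta,\eta}$ that minimizes

$$\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x),\qquad\beta>0,\tag{1.3}$$

up to an error $\eta\ge0$. The choice $\beta=O(\delta^p)$, $\eta=O(\beta\delta)$, which we always make, needs no information about $x^\dagger$. Errors are measured by the Bregman distance

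$$D(x):=R(x)-R(x^\dagger)-\langle\xi,x-x^\dagger\rangle,\qquad\xi\in\partial R(x^\dagger).$$

For $q=2$ it equals $\frac12\|x-x^\dagger\|^2$.

Equation (1.1) with $n=3$ is the concluding example of [13]. There the rate $O(\delta)$ is obtained under the source condition

$$\xi=n\,(x^\dagger)^{n-1}Kw,\qquad w\in L^{r^*},\tag{1.4}$$

with $w$ small, as in the Hilbert space theory of [3]. Neubauer points out that (1.4) ties $x_*$ closely to $x^\dagger$ near the zeros of $x^\dagger$, where $F'(x^\dagger)$ degenerates. Every element of $X$ has zeros, and (1.4) already fails for $x^\dagger(s)=\sin\pi s$, $x_*=0$. We ask what the method achieves in such cases.

Slower rates are usually derived from variational source conditions [1, 8]; for the closely related residual method see [7]. Such a condition holds with some unspecified index function under very weak assumptions [4]. An explicit rate, however, requires a separate analysis of the operator, as carried out for a non-differentiable operator in [6]. The converse theorems in [5, 9, 12] concern linear equations. For nonlinear equations in Hilbert spaces, Jin [10] shows under suitable assumptions that the discrepancy principle cannot improve on $O(\delta)$. None of these results gives the rate for (1.1) when (1.4) fails, and we know of no earlier result that does.

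We describe our results for $n=3$ and $q=2$. The rate $O(\delta^{1/4})$ holds whenever $x^\dagger-x_*\in W^{2,2}$, whatever the zeros of $x^\dagger$ are. For some $C^\infty$ pairs $x^\dagger,x_*$ this rate is exact, and even for noise-free data the error then changes sign at least $c\delta^{-1/8}$ times. For every analytic pair with $x^\dagger\ne0$ that violates (1.4) we find the exact rate $\delta^\theta$. For example, if $(x^\dagger-x_*)''$ vanishes at no zero of $x^\dagger$, and $m$ is the highest order of these zeros, then

$$\theta=\frac{3}{2m+4+1/r}\quad(m\le2),\qquad\theta=\frac{m+1}{4m+1/r}\quad(m\ge2).$$

The second formula comes from rapid oscillations that lower the penalty and are almost invisible in the data. They are an effect of the nonlinearity.

For the upper bounds we split $\xi$ according to scales, in the spirit of [9]. The pairing of such estimates with a periodic construction is familiar from variational problems with microstructure (see, e.g., [11]). In the next section we reduce two-sided rates to four conditions. We verify them for (1.1) in Sections 3 and 4.

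**2. Two-sided rates for modified Tikhonov regularization.** In this section $F:X\to Y$ may be any continuous operator between Banach spaces with $F(x^\dagger)=y$, and $R:X\to[0,\infty)$ any convex functional with $R(x_*)=0$, $F(x_*)\ne y$ and $\xi\in\partial R(x^\dagger)$.

The letters $c,C$ denote positive constants that may depend on the problem, but not on $\delta$, the data, or the variables $x$ and $\rho$ below. We write $f\asymp g$ if $cg\le f\le Cg$. Let

$$\mathcal B_\rho:=\{x:\ R(x)\le R(x^\dagger)+1,\ \|F(x)-y\|\le\rho\}.$$

For $0<\theta\le1$ we consider the following conditions.

(C1) For all small $\rho>0$ and all $x\in\mathcal B_\rho$,
$$|\langle\xi,x-x^\dagger\rangle|\le\tfrac12D(x)+C\rho^\theta.$$

(C2) For every $\varepsilon>0$ there are $C_\varepsilon,\rho_\varepsilon>0$ such that, for $0<\rho\le\rho_\varepsilon$ and $x\in\mathcal B_\rho$,
$$|\langle\xi,x-x^\dagger\rangle|\le C_\varepsilon D(x)+\varepsilon\rho^\theta.$$

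(C3) For all small $\rho>0$ there is $z_\rho\in X$ with $\|F(z_\rho)-y\|\le\rho$ and $R(z_\rho)\le R(x^\dagger)-c\rho^\theta$.

(C4) $\|F(x)-y\|^2\le CD(x)$ whenever $R(x)\le R(x^\dagger)$.

*Remark 2.1.* Condition (C1) is a variational source condition of Hölder type, and part (a) below follows the argument of [13, Lemma 2.2 and Theorem 2.5]. The other conditions yield lower bounds through

$$R(x^\dagger)-R(x)=-\langle\xi,x-x^\dagger\rangle-D(x)\le|\langle\xi,x-x^\dagger\rangle|.\tag{2.1}$$

**Theorem 2.2.** (a) *If* (C1) *holds, then $D(x_\beta^{\delta,\eta})=O(\delta^\theta)$.*

(b) *Let* (C2) *and* (C3) *hold with $\theta<1$, and fix $\tau\in[0,1)$. Then, for small $\delta$ and all data with $\|y^\delta-y\|\le\tau\delta$,*

$$|\langle\xi,x_\beta^{\delta,\eta}-x^\dagger\rangle|\ge c\delta^\theta\qquad\text{and}\qquad D(x_\beta^{\delta,\eta})\ge c\delta^\theta.$$

*Proof.* Put $x=x_\beta^{\delta,\eta}$, and let $\delta$ be so small that $\|F(x_*)-y\|>2\delta$. If $\|F(z)-y^\delta\|\le\delta$, the segment from $z$ to $x_*$ contains a point with residual exactly $\delta$ and penalty at most $R(z)$. Hence

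$$\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x)\le\beta R(z)+\eta.\tag{2.2}$$

With $z=x^\dagger$ we find $R(x)\le R(x^\dagger)+C\delta$ and $x\in\mathcal B_{C\delta}$. Thus (C1) gives $D(x)\le C\delta+\frac12D(x)+C\delta^\theta$, which proves (a).

In case (b) we may take $z=z_{(1-\tau)\delta}$ in (2.2). Since $\theta<1$, this yields $R(x^\dagger)-R(x)\ge c\delta^\theta$. The first bound follows from (2.1), and the second from (C2) with $\varepsilon$ small. $\square$

Next we show that no other balance between residual and penalty is better in the worst case.

**Theorem 2.3.** *Let* (C2)–(C4) *hold. For every small $\delta$ there are data with $\|y^\delta-y\|\le\delta$ such that $D(x)\ge c\delta^\theta$ for every $x$ satisfying*

$$R(x)\le R(z)\quad\text{whenever}\quad\|F(z)-y^\delta\|\le\|F(x)-y^\delta\|.\tag{2.3}$$

*In particular, this bound holds for all minimizers of* (1.2) *and all $\alpha>0$.*

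*Proof.* Take $y^\delta=F(z_\delta)$, and put $t=\|F(x)-y^\delta\|$ and $\rho=t+\delta$. By (2.3), $R(x)\le R(z_\delta)\le R(x^\dagger)$, so $x\in\mathcal B_\rho$.

Suppose first that $\rho\le\rho_0$, where $\rho_0$ is a small constant. We apply (2.3) with $z=z_\delta$ if $t\le2\delta$, and with $z=z_{t-\delta}$ otherwise. In both cases $R(x^\dagger)-R(x)\ge c(\rho/3)^\theta$. Now (2.1) and (C2) give $D(x)\ge c\rho^\theta\ge c\delta^\theta$.

If $\rho>\rho_0$, then $\|F(x)-y\|\ge\rho_0-2\delta$, and (C4) gives $D(x)\ge c$. $\square$

We call the rate $\delta^\theta$ *exact* if the conclusions of Theorem 2.2(a), Theorem 2.2(b) and Theorem 2.3 all hold.

**3. Application to the Hammerstein equation.** We return to (1.1) and put $u=x^\dagger-x_*$, so that $\xi=-(|u'|^{q-2}u')'$. For $x\in\mathcal B_\rho$, $\rho\le1$, we write

$$h=x-x^\dagger,\qquad v=x^n-(x^\dagger)^n,\qquad V=Kv,\qquad D=D(x).$$

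Then $-V''=v$ and $\|V\|_r\le\rho$. Since $n$ is odd, $v$ has the sign of $h$, and

$$|v|\asymp|h|\,(|x^\dagger|+|h|)^{n-1}.\tag{3.1}$$

We have $D=\int_0^1B$ with $B=\frac1q|u'+h'|^q-\frac1q|u'|^q-|u'|^{q-2}u'h'$. Taylor's formula and the concavity of $t\mapsto t^{q/2}$ give, respectively, the two bounds

$$\tfrac{q-1}2(|u'|+|h'|)^{q-2}|h'|^2\le B\le\tfrac12|u'|^{q-2}|h'|^2.\tag{3.2}$$

On the bounded set where $R(x)\le R(x^\dagger)+1$, Hölder's inequality and the product rule show that

$$\|h\|_\infty^2\le\|h\|^2\le CD,\qquad\|v'\|_q\le C\|h\|.\tag{3.3}$$

In particular, (C4) always holds. For a compact interval $I\subset[0,1]$ we set

$$D_I=\int_IB,\qquad T_I=\int_I|h'|,\qquad E_I=|I|^{-3}\int_I|V|\le|I|^{-2-1/r}\rho.$$

**Lemma 3.1.** *Every such interval contains a point where $|v|\le CE_I$, and*

$$\max_I|h|\le C\min\Big\{E_I^{1/n},\ \frac{E_I}{\min_I|x^\dagger|^{n-1}}\Big\}+T_I,\tag{3.4}$$

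*where the quotient is omitted if $x^\dagger$ has a zero in $I$. For every interval $J\subset[0,1]$, $0<\lambda\le|J|$ and $\bar q\in\{1,q\}$,*

$$\|h\|_{L^{\bar q}(J)}\le C|J|^{1/\bar q}\big(\lambda^{-2}|J|^{-1/r}\rho\big)^{1/n}+\lambda\|h'\|_{L^{\bar q}(J)}.\tag{3.5}$$

*Proof.* Choose a smooth $\chi\ge0$ supported in $I$ with $\int\chi=1$ and $|\chi''|\le C|I|^{-3}$. Then $|\int\chi v|=|\int\chi''V|\le CE_I$. The mean value theorem provides the required point, and (3.4) follows from (3.1).

Now divide $J$ into equal intervals $I$ of length between $\lambda/2$ and $\lambda$, and apply (3.4) on each. The step function with values $T_I$ has $L^{\bar q}$ norm at most $\lambda\|h'\|_{L^{\bar q}(J)}$. The average of the numbers $E_I$ is at most $4\lambda^{-2}|J|^{-1/r}\rho$. Since $\bar q<n$, Jensen's inequality gives (3.5). $\square$

The next lemma, an argument of Ehrling type, handles source elements of any size.

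**Lemma 3.2.** *Let $\xi_0=n(x^\dagger)^{n-1}Kw$ with $w\in L^{r^*}$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|\langle\xi_0,h\rangle|\le\varepsilon D+C_\varepsilon\rho$ on $\mathcal B_\rho$ for all $\rho\le1$.*

*Proof.* The function $P=|x^\dagger|+|h|$ is uniformly bounded, so $|v-n(x^\dagger)^{n-1}h|\le CPh^2$. Moreover, $|\int(Kw)v|=|\int wV|\le C\rho$. It remains to bound $Ph^2$.

Let $0<\kappa,\lambda<1$. Distinguishing the cases $P\le\kappa$ and $P>\kappa$, we get from (3.1)
$$Ph^2\le\kappa h^2+C\kappa^{2-2n}v^2.$$
By Lemma 3.1, $\|v\|_\infty\le C\lambda^{-3}\rho+\lambda^{1/q^*}\|v'\|_q$. Hence (3.3) yields

$$\|Ph^2\|_\infty\le C\big(\kappa+\kappa^{2-2n}\lambda^{2/q^*}\big)D+C\kappa^{2-2n}\lambda^{-6}\rho^2.$$

Choose first $\kappa$ and then $\lambda$ small. $\square$

We now construct oscillating elements for (C3). The construction rests on the fact that $\phi^n$ can have mean zero while $\phi$ does not.

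**Lemma 3.3.** *There is $c_0\in(0,1)$, depending only on $n$, with the following property. Let $\xi\in L^1$, let $\Xi,Q,\lambda>0$, and put $H=c_0\Xi\lambda^2/(2Q)$. Call an interval $I\subset[0,1]$ of length $\lambda$ admissible if*

$$|x^\dagger|\le c_0H\ \text{ and }\ |u'|^{q-2}\le Q\ \text{ on }I,\qquad\int_I|\xi-\xi_I|\le\tfrac12c_0\Xi\lambda$$

*for some number $\xi_I$ with $|\xi_I|\ge\Xi$. If there are non-overlapping admissible intervals of total length $\Lambda$, then some $z\in X$ satisfies*

$$R(z)\le R(x^\dagger)-\tfrac14c_0\Xi H\Lambda,\qquad\|F(z)-y\|\le CH^n\lambda^2\Lambda^{1/r}.$$

*Proof.* In $(0,\frac12)$ place a smooth nonnegative bump and, disjoint from it, a negative copy with twice the height and $2^{-n}$ times the width. Extend symmetrically about $\frac12$ and multiply by a small constant. This gives a function $\phi_0$ with

$$\int_0^1\phi_0^n\,dt=\int_0^1t\phi_0^n\,dt=0,\qquad\int_0^1\phi_0\,dt>0,\qquad|\phi_0'|\le\tfrac12.$$

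For $g\in C[0,1]$ we seek $\phi=\pm\phi_0+(d_0+d_1t)\,t(1-t)$ with

$$\int_0^1t^i\big((g+\phi)^n-g^n\big)\,dt=0,\qquad i=0,1.\tag{3.6}$$

These equations hold for $g=0$, $d_0=d_1=0$. There the Jacobian with respect to $(d_0,d_1)$ has the entries $n\int\phi_0^{n-1}t(1-t)t^{i+l}dt$, $i,l\in\{0,1\}$. It is positive definite because $n-1$ is even. By the implicit function theorem there is $c_0\in(0,1)$ such that, for $\|g\|_\infty\le c_0$ and either sign, (3.6) has a solution with $|\phi|,|\phi'|\le1$ and $\pm\int\phi\ge c_0$.

On each of the given intervals $I=[s,s+\lambda]$ take $g(t)=x^\dagger(s+\lambda t)/H$ and the sign opposite to that of $\xi_I$, and set $h(s+\lambda t)=H\phi(t)$. Put $h=0$ elsewhere and $z=x^\dagger+h$. By admissibility and (3.2),

$$\int_I\xi h\le-\tfrac12c_0\Xi H\lambda,\qquad D_I\le\frac{QH^2}{2\lambda}=\tfrac14c_0\Xi H\lambda.$$

Summation gives the bound for $R(z)$.

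By (3.6), $v=z^n-(x^\dagger)^n$ has two vanishing moments on each $I$. Therefore $Kv$ vanishes outside these intervals, and $|Kv|\le\lambda^2\|v\|_\infty\le C\lambda^2H^n$ on them. $\square$

**Theorem 3.4.** *Let $Z=\{s:x^\dagger(s)=0\}$.*

(a) *If* (1.4) *holds, with $w$ of any size, then $D(x_\beta^{\delta,\eta})=O(\delta)$.*

(b) *If $\xi\in L^{q^*}$, then $D(x_\beta^{\delta,\eta})=O(\delta^{1/(n+1)})$. If in addition $\xi=0$ almost everywhere on $Z$, then $D(x_\beta^{\delta,\eta})=o(\delta^{1/(n+1)})$.*

(c) *If $\xi\in L^{q^*}$, $x^\dagger\in C^2[0,1]$, and $\xi\ne0$ on a subset of $Z$ of positive measure, then the rate $\delta^{1/(n+1)}$ is exact.*

*Proof.* Part (a) follows from Lemma 3.2 and Theorem 2.2(a).

Let $\theta=1/(n+1)$ and $M\ge1$. We use (3.3) and (3.5) with $J=[0,1]$ and $\lambda=M\rho^{\theta/2}\le1$. For every $f\in L^{q^*}$ this gives

$$|\langle f,h\rangle|\le C\|f\|_{q^*}\big(M^{-2/n}\rho^\theta+M\rho^{\theta/2}D^{1/2}\big).\tag{3.7}$$

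Take $f=\xi$ and apply Young's inequality. The choice $M=1$ yields (C1), and a large $M$ yields (C2). This proves the first claim in (b).

If $g\in L^q$ annihilates all functions $(x^\dagger)^{n-1}Kw$, then $g=0$ almost everywhere outside $Z$. So if $\xi$ vanishes on $Z$, the Hahn–Banach theorem provides, for each $\varepsilon>0$, an element $\xi_0$ as in Lemma 3.2 with $\|\xi-\xi_0\|_{q^*}\le\varepsilon$. That lemma and (3.7) give

$$|\langle\xi,h\rangle|\le(\tfrac14+C\varepsilon)D+C\varepsilon\rho^\theta+C_\varepsilon\rho.$$

For small $\varepsilon$, the proof of Theorem 2.2(a) then shows that $D(x_\beta^{\delta,\eta})\le C\varepsilon\delta^\theta+C_\varepsilon\delta$. This completes (b).

For (c) it remains to check (C3). The function $|u'|^{q-2}u'$ is absolutely continuous with derivative $-\xi$. Thus $u'$ is continuous, and $\xi=0$ almost everywhere on $\{u'=0\}$. Hence there are $\Xi,Q>0$ and a set $Z_0\subset Z$ of positive measure such that each $s\in Z_0$ is an accumulation point of $Z$ and a Lebesgue point of $\xi$, with $|\xi(s)|\ge\Xi$ and $|u'(s)|^{q-2}<Q$. Since $x^\dagger\in C^2$, we have $x^\dagger(s+t)=o(t^2)$ at these points.

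Divide $[0,1]$ into equal intervals of length $\lambda$. Each $s\in Z_0$ lies in an admissible one once $\lambda$ is small enough. By Fatou's lemma, the admissible intervals have total length at least $|Z_0|/2$ for small $\lambda$. Lemma 3.3 gives $z$ with $R(z)\le R(x^\dagger)-c\lambda^2$ and $\|F(z)-y\|\le C\lambda^{2n+2}$. Taking $\lambda\asymp\rho^{1/(2n+2)}$ we obtain (C3). $\square$

For every $q$ there are $C^\infty$ pairs as in (c) with bounded $\xi$. Take any $C^\infty$ function $x^\dagger\in X$ that vanishes on an interval, and define $x_*$ by $u'(s)=(1-2s)^k$, with $k$ odd and $k(q-1)\ge1$.

*Remark 3.5.* For smooth solutions the exponent $1/(n+1)$ is a limitation of the penalty and not of the equation. Suppose that $h$ is bounded in $W^{l,2}$ and $\rho=O(\delta)$. Then $\|h'\|_1\le C\|h\|_1^{1-1/l}$, and (3.5) with $\lambda=c\|h\|_1^{1/l}$ gives $\|h\|_1=O(\delta^{l/(nl+2)})$. By interpolation, $\|h\|^2=O(\delta^{2/n-\varepsilon})$ if $l$ is large enough.

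The regularized solutions themselves must oscillate when the rate is slow.

**Theorem 3.6.** *Let $\xi\in L^\infty$, and let the rate $\delta^\theta$ be exact with $\theta<1/n$. Fix $\tau<1$, let $\delta$ be small, and let $\|y^\delta-y\|\le\tau\delta$. If $[0,1]$ is divided into $N$ intervals on none of which $x_\beta^{\delta,\eta}-x^\dagger$ changes sign, then*

$$N\ge c\,\delta^{-(1-n\theta)/2}.$$

*Proof.* Let $x=x_\beta^{\delta,\eta}$, and fix $\kappa\in(1+1/r,2)$. On one of the intervals, $I=[s,s+|I|]$, define $\chi(s+|I|t)=(t(1-t))^\kappa$. Then $\chi\in W_0^{2,r^*}(I)$ and $\int_I\chi^{-1/(n-1)}\le C|I|$. Since $v$ has one sign on $I$, (3.1) gives

$$\int_I\chi|h|^n\le C\Big|\int_I\chi''V\Big|\le C|I|^{-1-1/r}\|V\|_{L^r(I)}.$$

By Hölder's inequality, $\int_I|h|\le C|I|^{1-(2+1/r)/n}\|V\|_{L^r(I)}^{1/n}$. We sum over the intervals, using Hölder's inequality with the weights $1-(2+1/r)/n$, $1/(nr)$ and $2/n$. Together with Theorem 2.2(b) this gives

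$$c\delta^\theta\le|\langle\xi,h\rangle|\le C\|h\|_1\le CN^{2/n}\delta^{1/n}.\qquad\square$$

**4. Exact rates for analytic solutions.** In this section $x^\dagger\ne0$ and $x_*\ne x^\dagger$ are elements of $X$ that are real analytic in a neighborhood of $[0,1]$. Then $u''\not\equiv0$ and $\xi=-(q-1)|u'|^{q-2}u''\in L^1$. Put

$$\omega=\frac{\xi}{n(x^\dagger)^{n-1}}.$$

Let $S$ consist of the points of $[0,1]$ near which $\omega$ is not of class $W^{2,r^*}$, together with those endpoints at which $\omega$ does not tend to $0$. The set $S$ is finite, because it consists of zeros of $x^\dagger u'$. It is empty if and only if (1.4) holds.

For $s_0\in S$ let $m,k,j\ge0$ be the orders to which $x^\dagger$, $u'$ and $u''$ vanish at $s_0$. Thus $k=0$ or $k=j+1$. With $\nu=(2-q)k$ we define

$$\theta(s_0)=\begin{cases}\dfrac{2j+3-\nu}{(n-1)m+j+4+1/r}&\text{if }m\le j+2,\\[3mm]\displaystyle\min_{i\in\{j+2,\,m\}}\frac{i+j+1-\nu}{(n+1)i-j+1/r}&\text{if }m>j+2.\end{cases}\tag{4.1}$$

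We will show that, apart from two borderline cases, the smallest of these numbers is the exact exponent.

Near $s_0$ we use the variable $t=s-s_0$. If $s_0$ is an endpoint, only the side inside $[0,1]$ is considered. For small $|t|$,

$$|x^\dagger|\asymp|t|^m,\qquad|u'|\asymp|t|^k,\qquad|\xi|\asymp|t|^{j-\nu},\qquad|\xi'|\le C|t|^{j-\nu-1},\tag{4.2}$$

and $j-\nu>-1$. Moreover, $\omega=\omega_0\omega_1$, where $\omega_1$ is analytic with $\omega_1(0)\ne0$, and

$$\omega_0(t)=|t|^{-\nu}t^{j-(n-1)m}$$

is positively homogeneous of degree $e:=j-\nu-(n-1)m$.

If $e>1+1/r$, then $\omega$ is of class $W^{2,r^*}$ near $s_0$ and vanishes there. Hence $e\le1+1/r$ for $s_0\in S$. It follows that $\theta(s_0)\le1$, with equality only if $e=1+1/r$.

For $q=2$ equality cannot occur, since $e$ is an integer. In that case $S$ consists of the interior points with $j<(n-1)m$ and the endpoints with $j\le(n-1)m$.

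**Lemma 4.1.** *For each $s_0\in S$, condition* (C3) *holds with $\theta=\theta(s_0)$.*

*Proof.* *Case $m\le j+2$.* If $s_0$ is an interior point, let $U=\{1<|t|<2\}$ and $\mathcal P=\operatorname{span}\{1,t\}$. If it is an endpoint, let $U$ be the appropriate half of this set and $\mathcal P=\operatorname{span}\{t\}$.

The function $\omega_0$ does not agree on $U$ with an element of $\mathcal P$. Otherwise, by homogeneity, it would do so for all relevant $t$, and $s_0$ would not belong to $S$. So there is $\phi\in C_c^\infty(U)$ that is orthogonal to $\mathcal P$ and satisfies $\omega_1(0)\int\omega_0\phi=-1$. For small $\kappa,L>0$ put

$$v=\kappa L^{(n-1)m+j+2}\phi(t/L),\qquad g=v/(x^\dagger)^n,\qquad z=x^\dagger(1+g)^{1/n},\tag{4.3}$$

with $g=0$ outside the support of $v$.

We have $|g|+L|g'|\le C\kappa L^{j+2-m}\le C\kappa$. Hence $h=z-x^\dagger$ satisfies $|h'|\le C\kappa L^{j+1}$ and $\xi h=\omega v\,(1+O(\kappa))$. By (3.2) and (4.2),

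$$R(z)-R(x^\dagger)=\int\xi h+D(z)\le-\kappa L^{2j+3-\nu}(1-C\kappa-CL).$$

By the orthogonality to $\mathcal P$, the function $F(z)-y=Kv$ vanishes for $|t|\ge2L$ and is bounded by $CL^2\|v\|_\infty$. Its norm is therefore at most $CL^{(n-1)m+j+4+1/r}$. We fix $\kappa$ small and choose $L$ so that this bound equals $\rho$.

*Case $m>j+2$.* Divide one component of $\{L\le|t|\le2L\}$ into equal intervals of length $\lambda$. We apply Lemma 3.3 with $\Xi\asymp L^{j-\nu}$ and $Q\asymp L^{-\nu}$, so that $H\asymp L^j\lambda^2$. By (4.2), all these intervals are admissible if

$$CL^{(m-j)/2}\le\lambda\le cL.$$

For small $L$ we may thus take $\lambda\asymp L^{(i-j)/2}$ with either $i=j+2$ or $i=m$. We obtain

$$R(z)\le R(x^\dagger)-cL^{i+j+1-\nu},\qquad\|F(z)-y\|\le CL^{(n+1)i-j+1/r}.$$

Choose the index $i$ that attains the minimum in (4.1), and then $L$ so that the last bound equals $\rho$. $\square$

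**Lemma 4.2.** *Let $q\ne1+\frac1{(n+1)r}$, $S\ne\emptyset$ and $\theta:=\min_{s_0\in S}\theta(s_0)<1$. Then* (C1) *and* (C2) *hold.*

*Proof.* Call a quantity *controlled* if, for every $\varepsilon>0$, all sufficiently small $\rho$ and all $x\in\mathcal B_\rho$, its modulus is bounded both by $\varepsilon D+C_\varepsilon\rho^\theta$ and by $C_\varepsilon D+\varepsilon\rho^\theta$. Finite sums of controlled quantities are controlled. We show that $\langle\xi,h\rangle$ is controlled.

Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$, and put $\zeta_L(t)=\zeta(t/L)$. In this proof $L,L_0,L_1,L_2$ are negative powers of $2$.

Fix $L_2$ so small that the $5L_2$-neighborhoods of the points of $S\cup\{0,1\}$ are disjoint, and that the local descriptions above hold on those around $S$. The function $\big(1-\sum_{s_0\in S}\zeta_{L_2}(\cdot-s_0)\big)\omega$ lies in $W^{2,r^*}$ and vanishes at $0$ and $1$, so it has the form $Kw$. By Lemma 3.2 and $\theta<1$, the corresponding part of $\langle\xi,h\rangle$ is controlled.

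It remains to treat $\int\zeta_{L_2}\xi h$ for a single point $s_0\in S$. Set

$$\sigma=\max\{1,\tfrac{m-j}2\},\qquad a=2j+2\sigma+1-\nu,\qquad b=(n-1)m+j+4\sigma+\tfrac1r.$$

Then $a/b$ is the first fraction in (4.1) if $m\le j+2$, and the second fraction with $i=m$ otherwise. Also,
$$a-b=e-2\sigma+1-1/r\le0,$$
and equality is possible only if $m\le j+2$.

For a parameter $M_1\ge1$, let $L_1$ be the smallest power of $2$ with $L_1\ge M_1\rho^{1/b}$. For small $\rho$ we have $L_1<L_2$. The constants $C$ below do not depend on $M_1$ or on the parameters $M_0,\kappa,\mu$ introduced later.

*Step 1: consequences of* (3.2). Let $I\subset\{|t|\le5L\}$ be an interval, where $L\le L_2$. Then $|u'|\le CL^k$ on $I$. The function $g\mapsto(L^k+g)^{q-2}g$ is increasing. Integrating (3.2) over the part of $I$ where $|h'|>g$, we obtain for every number $g>0$

$$(L^k+g)^{q-2}g\,(T_I-g|I|)\le CD_I.$$

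The choice $g=\min\{L^k,T_I/(2|I|)\}$ gives

$$L^{-\nu}\min\{L^kT_I,\ T_I^2/|I|\}\le CD_I.\tag{4.4}$$

For $0<\lambda\le L$ and $\mu>0$, the choice $g=\mu L^j\lambda\le\mu L^k$ gives

$$L^{j-\nu}\lambda T_I\le\mu L^{2j-\nu}\lambda^2|I|+C\psi(\mu)D_I,\qquad\psi(\mu):=\frac{(1+\mu)^{2-q}}{\mu}.\tag{4.5}$$

Note that $\psi(\mu)\to0$ as $\mu\to\infty$.

*Step 2: the outer region.* Let $L_1\le L<L_2$, $0<\kappa\le\frac12$, $\lambda=\kappa L^\sigma$ and $A=L^m$. With a smooth partition of unity we write

$$(\zeta_{2L}-\zeta_L)\,\omega=\sum_If_I,\qquad|f_I|+\lambda^2|f_I''|\le CL^e.$$

Here $f_I$ is smooth and supported in an interval $I\subset\{L/2\le|t|\le5L\}$ of length $\lambda$, and these intervals have bounded overlap. On $I$ we have $|x^\dagger|\asymp A$.

Let $H_I=\max_I|h|$ and $\Phi(g)=\min\{g,g^2/A\}$. We claim that

$$\Big|\int f_I\,n(x^\dagger)^{n-1}h\Big|\le CL^e\lambda\big(E_I+A^{n-1}\Phi(H_I)\big).\tag{4.6}$$

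If $H_I\ge A$, then $\Phi(H_I)=H_I$ and the claim is immediate. If $H_I<A$, then $|n(x^\dagger)^{n-1}h-v|\le CA^{n-2}H_I^2$ on $I$, while $|\int f_Iv|=|\int f_I''V|\le CL^e\lambda E_I$. This proves (4.6).

The function $\Phi$ is increasing with Lipschitz constant $2$, and $H_I\le T_I+CA^{1-n}E_I$ by (3.4). So we may replace $\Phi(H_I)$ by $\Phi(T_I)$ in (4.6). By the choice of $\lambda$, we have $L^j\lambda\le\kappa L^k$ and $L^{j-m}\lambda\le\kappa/\lambda$. Hence (4.4) yields

$$L^e\lambda A^{n-1}\Phi(T_I)=L^{j-\nu}\lambda\min\{T_I,L^{-m}T_I^2\}\le C\kappa D_I.$$

Furthermore,
$$\sum_IL^e\lambda E_I\le CL^e\lambda^{-2}L^{1-1/r}\rho=C\kappa^{-2}L^{a-b}\rho.$$

We now sum over $L$; the intervals still have bounded overlap. If $a<b$, the result is

$$\Big|\int(\zeta_{L_2}-\zeta_{L_1})\xi h\Big|\le C\kappa D+C\kappa^{-2}M_1^{a-b}\rho^{a/b}.\tag{4.7}$$

If $a=b$, the last term is replaced by $C\kappa^{-2}\rho\log(1/\rho)$.

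*Step 3: the inner region if $m\le j+2$.* Let $J=\{|t|\le2L_1\}$, so that $\int_J|\xi|\le CL_1^{j+1-\nu}$. Applying (3.4) on a component of $\{L_1\le|t|\le2L_1\}$, we get
$$\max_J|h|\le CL_1^{-(n-1)m-2-1/r}\rho+2T_J.$$
Thus (4.5) with $\lambda=L=L_1$ gives

$$\Big|\int\zeta_{L_1}\xi h\Big|\le C\psi(\mu)D+C\big(M_1^{a-b}+\mu M_1^a\big)\rho^{a/b}.\tag{4.8}$$

Add (4.7) and (4.8), and recall that $a/b\ge\theta$. For the first of the two required bounds take $M_1=1$, $\kappa$ small and $\mu$ large. For the second, if $a<b$, take $\kappa=\frac12$, then $M_1$ large, and then $\mu$ small. If $a=b$, the first choice gives both bounds, because $\rho\log(1/\rho)=o(\rho^\theta)$.

*Step 4: the inner region if $m>j+2$.* Put

$$b_0=n(j+2)+2+\tfrac1r<b,\qquad\gamma=j+1-\nu+\frac{j-1/r}{n+1}.$$

The fractions in (4.1) with $i=j+2$ and $i=m$ equal

$$\frac1{n+1}+\frac\gamma{b_0}\qquad\text{and}\qquad\frac1{n+1}+\frac\gamma b.\tag{4.9}$$

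We have $\gamma>0$ unless $j=0$ and $k=1$. In that case $\gamma=q-1-\frac1{(n+1)r}$. So $\gamma\ne0$ by assumption.

For $M_0\ge1$ let $L_0$ be the smallest power of $2$ with $L_0^{b_0}\ge M_0\rho$. For small $\rho$ we have $L_0\le L_1$. For $L_0\le L\le L_1$ define $\lambda$ by

$$\lambda^{2n+2}=M_0\rho L^{-nj-1/r}.$$

Then $\lambda\le L$ and $(\lambda^{-2}L^{-1/r}\rho)^{1/n}=M_0^{-1/n}L^j\lambda^2$. On a component $J$ of $\{L\le|t|\le2L\}$, the estimates (4.2), (3.5) with $\bar q=1$, and (4.5) give

$$\int_J|\xi h|\le C\psi(\mu)D_J+C\big(M_0^{-1/n}+\mu\big)L^{2j+1-\nu}\lambda^2.\tag{4.10}$$

The same bound holds for $J=\{|t|\le L_0\}$ with $L=L_0$. Indeed, in that case $\lambda\asymp L_0$ and $\int_J|\xi|\le CL_0^{j+1-\nu}$. By (3.4) we have $\max_J|h|\le CM_0^{-1/n}L_0^{j+2}+T_J$, and (4.5) applies again.

Now $L^{2j+1-\nu}\lambda^2=(M_0\rho)^{1/(n+1)}L^\gamma$. The sum of $L^\gamma$ over $L_0\le L\le L_1$ is at most $CM_1^\gamma\rho^{\gamma/b}$ if $\gamma>0$, and at most $C\rho^{\gamma/b_0}$ if $\gamma<0$. In view of (4.9), summation of (4.10) yields

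$$\Big|\int\zeta_{L_1}\xi h\Big|\le C\psi(\mu)D+C\big(M_0^{-1/n}+\mu\big)M_0^{1/(n+1)}M_1^{|\gamma|}\rho^{\theta(s_0)}.$$

We add this to (4.7). For the first required bound take $M_0=M_1=1$, $\kappa$ small and $\mu$ large. For the second take $\kappa=\frac12$, then $M_1$ large, then $M_0$ large, and finally $\mu$ small. $\square$

**Theorem 4.3.** *Let $x^\dagger,x_*\in X$ be real analytic in a neighborhood of $[0,1]$, with $x^\dagger\ne0$ and $x_*\ne x^\dagger$. Assume that* (1.4) *fails, and let $\theta=\min_{s_0\in S}\theta(s_0)$ with $\theta(s_0)$ as in* (4.1).

(a) *If $q=2$, then $\theta<1$ and the rate $\delta^\theta$ is exact.*

(b) *If $q<2$, the rate $\delta^\theta$ is exact provided that $\theta\ne1$ and $q\ne1+\frac1{(n+1)r}$.*

*Proof.* We saw above that $\theta\le1$, and that $\theta<1$ if $q=2$. Conditions (C1)–(C3) hold by Lemmas 4.1 and 4.2, and (C4) holds by (3.3). The assertion follows from Theorems 2.2 and 2.3. $\square$

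Together with Theorem 3.4(a), this gives a converse to the rate result in [13]. For $q=2$ and analytic pairs as in this section, the modified method converges with the rate $O(\delta)$ if and only if (1.4) holds.

We close with examples for $n=3$ and $q=r=2$.

| $x^\dagger(s)$ | $x_*(s)$ | exact exponent $\theta$ |
|---|---|---|
| $\sin\pi s$ | $0$ | $2/3$ |
| $s(1-s)$ | $0$ | $6/13$ |
| $s^m(1-s)$, $m\ge3$ | $s(1-s)$ | $(2m+2)/(8m+1)$ |
| $C^2$, zero on an interval | $s(1-s)$ | $1/4$ |

In the last two rows $\theta<1/3$, so Theorem 3.6 applies.

The third row cannot be explained by a Hölder source condition for $A=F'(x^\dagger)$. If $u$ lies in the range of $(A^*A)^\mu$ with $0<\mu\le\frac12$, the interpolation inequality gives
$$|\langle\xi,h\rangle|\le C\|h\|^{1-2\mu}\|Ah\|^{2\mu},$$
and the exponent known from linear problems is $4\mu/(2\mu+1)$ (see [2]). Test this inequality with $h=v/(3(x^\dagger)^2)$, where $v$ is defined as in (4.3) at $s_0=0$. Then $|\langle\xi,h\rangle|\asymp L^3$, $\|h\|\le CL^{3/2}$ and $\|Ah\|\le CL^{2m+9/2}$. Letting $L\to0$, we find

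$$\frac{4\mu}{2\mu+1}\le\frac6{4m+9}<\frac{2m+2}{8m+1}.$$

The middle term tends to $0$ as $m\to\infty$, while the true exponent stays above $1/4$.

For $q<2$ there is a further obstruction to (1.4). By Rolle's theorem $u'$ has a zero in $(0,1)$. If this zero is simple and $x^\dagger$ does not vanish there, it still belongs to $S$, and it contributes the exponent $(q+1)/(4+1/r)$.
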